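\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}[1]{\left\langle #1\right\rangle}

\title{The Worst-Case Regret of Constrained Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Thompson sampling (Con-TS) selects wireless transmission rates by solving a linear program whose coefficients are drawn from a posterior. The same rule is used in revenue management. Its standard guarantees are averages over the algorithm's own prior. We determine its worst-case behavior. For $K$ rates, $T$ transmission intervals and one latency constraint, the unmodified algorithm has regret and violation $O(\sqrt{KT\log K})$, uniformly over channels that can meet the constraint with a given margin. The square-root rate fails as soon as a second constraint is added. With $m\ge2$ constraints and a safe fallback action, the worst-case regret is of order exactly $T^{m/(m+1)}$, although the regret on each fixed instance is $O(\sqrt T)$. No prior chosen independently of the constraints restores the square-root rate for all $m$. Keeping the exact posterior and replacing the linear program by adaptive prices does restore it.
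\end{abstract}

\section{Introduction}
A wireless transmitter must choose a rate before it knows whether the channel will carry it, and often its only feedback is one acknowledgement bit. Fast rates deliver more data but fail more often, and failures cause delay. Saxena et al.~\cite{saxena} modeled this as a bandit problem with a lower bound on the packet success rate. Their algorithm, Con-TS, samples the success probabilities from Beta posteriors, solves the resulting linear program (LP), and draws a rate from the solution. Ferreira, Simchi-Levi and Wang~\cite{ferreira} had introduced this form of Thompson sampling (TS) for pricing under inventory constraints.

The guarantees in both papers are Bayesian. For Con-TS, they average over channels whose success probabilities are independent and uniform. Real success probabilities decrease with the rate and are often close to zero or one. A designer needs a guarantee for the channel actually present, and needs to know whether it survives further constraints, such as power or per-user budgets.

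Two features obstruct the usual frequentist analysis. The optimal policy mixes several arms, which may all have to be sampled favorably at once. Even then, the LP may give them so little weight that almost nothing is learned. We address both through an inequality that charges the shortfall of the sampled LP value to the probabilities of playing the optimal arms.

\medskip\noindent\textbf{Our Contributions}:

(i) Con-TS, exactly as specified in~\cite{saxena}, has regret and violation $O(\sqrt{KT\log K})$ uniformly over channels with a given feasibility margin. This holds even if good intervals may not offset bad ones (Theorem~\ref{th:rate}).

(ii) With $m\ge2$ constraints and a safe fallback action, its worst-case regret has order exactly $T^{m/(m+1)}$. The upper and lower bounds match in $T$ with no logarithmic gap (Theorems~\ref{th:upper} and~\ref{th:lower}), and both extend to hard budgets. On every fixed instance, degenerate or not, the regret is $O(\sqrt T)$.

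(iii) The loss comes from solving the sampled LP. Every sampling rule that ignores the constraints has worst-case regret $\Omega(T^{1-2/m})$ for even $m$ (Theorem~\ref{th:anyprior}). In contrast, exact Beta samples combined with adaptive prices give regret and violation $O(\sqrt{KT\log K}+\sqrt{T\log m})$ (Theorem~\ref{th:priced}).

\section{Related Work}
TS originates in~\cite{thompson}. Without constraints, its frequentist theory was developed in~\cite{kaufmann,agrawalgoyal,jin}. The constrained analyses in~\cite{ferreira,saxena} follow the Bayesian method of~\cite{russo}, which needs the true parameter and the sample to have the same conditional law. Flajolet and Jaillet~\cite{flajolet} report that an early version of~\cite{ferreira} gave an instance-dependent $\widetilde O(\sqrt T)$ bound under a nondegeneracy condition. We know of no earlier bound for the unmodified algorithm that is uniform over instances. A frequentist bound for a related LP-based sampler was recently left open in~\cite{husar}.

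Square-root regret under constraints is attained by optimistic and primal--dual algorithms~\cite{badanidiyuru,agrawaldevanur}, and logarithmic regret is possible under nondegeneracy~\cite{flajolet,li}. The frequentist guarantees for constrained randomized algorithms in~\cite{moradipari,zhou,gangrade} use inflated or specially coupled perturbations in place of the posterior. Our priced algorithm uses the standard primal--dual template, as in~\cite{agrawaldevanur,zhou}. What we add is its analysis with exact Beta posteriors.

The closest results concern combinatorial TS, where one action reveals many variables. The upper bound of Wang and Chen~\cite{wang} contains a term exponential in the size of the optimal action. Zhang and Combes~\cite{zhang} showed that the minimax regret can be almost linear, because many coordinates must be sampled favorably together. Theorem~\ref{th:lower} uses their mechanism, and shows that constraints produce it even when each action reveals one bit. Our upper bounds use the relation between the played action and the gradient of the optimal value. Abeille and Lazaric exploited that relation for linear TS~\cite{abeille17} and combined it with a Poincar\'e inequality for control problems~\cite{abeille18}.

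\section{Model and Objectives}
\subsection{Wireless Link Model}
There are $K$ transmission configurations, or arms. In interval $t$ the transmitter draws an arm $k(t)$ from a probability vector $p(t)$. It observes an acknowledgement $x_t\sim\mathrm{Bern}(\mu_{k(t)})$, generated independently of the past. The vector $\mu\in[0,1]^K$ is fixed and unknown.

Known functions $g_{jk}:\{0,1\}\to[0,1]$ specify the reward ($j=0$) and $m\ge1$ constrained quantities ($j=1,\dots,m$). Extend them affinely to $[0,1]$. For a probability vector $y$ and $\theta\in[0,1]^K$, write $g_j(y,\theta)=\sum_k y_kg_{jk}(\theta_k)$.

The \emph{rate selection problem} of~\cite{saxena} has $m=1$, $g_{0k}(x)=r_kx$ and $g_{1k}(x)=x$, with rates scaled to $r_k\in[0,1]$. A budget is represented by letting $1-g_{jk}$ be the consumption of resource $j$.

\subsection{Optimal Rate Selection}
Given targets $\tau_j\in[0,1]$, define the LP value and the feasibility margin by
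\begin{align}
\Phi(\theta)&=\max_y\{g_0(y,\theta):\ g_j(y,\theta)\ge\tau_j,\ j=1,\dots,m\},\label{eq:lp}\\
\Gamma(\theta)&=\max_y\min_{j\ge1}\,(g_j(y,\theta)-\tau_j),\nonumber
\end{align}
where $y$ ranges over probability vectors. Set $\Phi(\theta)=0$ if the LP is infeasible. The regret and violation of~\cite{saxena}, extended to $m$ constraints, are
\[
\R(T)=\E\Big[\sum_{t=1}^T\big(\Phi(\mu)-g_0(p(t),\mu)\big)\Big]_+,\qquad
\V(T)=\E\max_{j\ge1}\Big[\sum_{t=1}^T\big(\tau_j-g_j(p(t),\mu)\big)\Big]_+ .
\]
Here $[z]_+=\max(z,0)$ is taken before the expectation, and $\mu$ is never averaged over. Let $\R^+(T)$ and $\V^+(T)$ be the same quantities with the positive part and the maximum moved inside the sum. These forbid cancellation between intervals, so $\R\le\R^+$ and $\V\le\V^+$.

\section{Constrained Thompson Sampling}
\subsection{Algorithm}
An arm with $S$ successes in $n$ observations has posterior $\mathrm{Beta}(S+1,n-S+1)$. Let $p(\theta)$ be any measurable choice of an optimal solution of~\eqref{eq:lp}, or the uniform distribution if there is none. In each interval, Con-TS does the following.
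\begin{enumerate}
\item Draw $\tmu_k(t)$ from the posterior of arm $k$, independently over $k$.
\item Draw $k(t)$ from $p(t)=p(\tmu(t))$.
\item Observe $x_t$ and update the posterior of arm $k(t)$.
\end{enumerate}

\subsection{A Priced Variant}
\emph{Priced-TS} is given $T$ and a number $\gamma\in(0,1]$, and changes only step 2. Put $z_{j,t}=g_{j,k(t)}(x_t)-\tau_j$ and $\kappa=\sqrt{2\log(m+1)/T}$. Define prices and scores by
\[
\lambda_{j,t}=\frac2\gamma\cdot\frac{\exp(-\kappa\sum_{u<t}z_{j,u})}{1+\sum_{i=1}^m\exp(-\kappa\sum_{u<t}z_{i,u})},\qquad
\ell_{k,t}(v)=g_{0k}(v)+\sum_{j=1}^m\lambda_{j,t}(g_{jk}(v)-\tau_j).
\]
The vector $p(t)$ puts all its mass on an arm maximizing $\ell_{k,t}(\tmu_k(t))$. This takes $O(Km)$ operations and needs no LP solver.

\subsection{Structural Properties}
A problem is \emph{$\gamma$-safe} if $\Gamma(\theta)\ge\gamma>0$ for all $\theta$. This holds whenever there is an idle arm that consumes nothing and each budget is at least $\gamma$ per interval, as in~\cite{badanidiyuru,ferreira}. The rate selection problem is not safe, since its sampled LP can be infeasible, and we treat it separately.

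A problem is \emph{monotone} if $\Phi$ is nondecreasing in every coordinate. Rate selection is monotone. So is a budget problem with an idle arm in which uncertain rewards and consumptions are proportional to $x$: when $\theta_k$ rises, keep $y_k\theta_k$ fixed and idle more. We assume no ordering among the $\mu_k$.

\section{Theoretical Analysis}
\subsection{Preliminaries}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $C_m$ depends only on $m$ (and $C_s$ only on $s$), and
\[
B=\sqrt{KT\log(2K)}.
\]
Let $n_k(t)$ be the number of observations of arm $k$ before interval $t$. Let $\E_t$ and $\PP_t$ denote conditioning on the history before $\tmu(t)$ is drawn. All proofs are in Sec.~\ref{sec:app}.

\begin{lemma}\label{lem:sens}
If $y$ is optimal for~\eqref{eq:lp} at $\theta$ and $\Gamma(\theta')\ge h>0$, then
\[
\Phi(\theta)-\Phi(\theta')\le(1+1/h)\sum_ky_k|\theta_k-\theta'_k|.
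\]
\end{lemma}

\begin{lemma}\label{lem:est}
Let $e_t=\sum_kp_k(t)|\tmu_k(t)-\mu_k|$. Both algorithms satisfy $\E\sum_{t\le T}e_t\le CB$.
\end{lemma}

For Con-TS, the violation in interval $t$ is at most $e_t$ whenever the sampled LP is feasible. In all cases,
\begin{equation}\label{eq:decomp}
[\Phi(\mu)-g_0(p(t),\mu)]_+\le[\Phi(\mu)-\Phi(\tmu(t))]_++e_t .
\end{equation}
The main task is to bound the first term. Call a function $\Psi$ \emph{$\Lambda$-controlled} by measurable weights $p_k(\cdot)\in[0,1]$ if
\[
\Psi(\theta)-\Psi(\theta')\le\Lambda\sum_kp_k(\theta)|\theta_k-\theta_k'|\quad\text{for all }\theta,\theta'\text{ in its domain}.
\]
Such a function can vary along coordinate $k$ only where arm $k$ receives weight.

\begin{lemma}\label{lem:key}
Let $\theta$ have independent coordinates, each with a continuous log-concave density $f_k$ on a compact interval. Let $\Psi$ be $\Lambda$-controlled by $p$ on the support. Let $i_1,\dots,i_s$ be distinct, and let $A_l$ be intervals with $\alpha_l=\PP(\theta_{i_l}\in A_l)>0$. Suppose that $\Psi(\theta)\ge v$ whenever $\theta_{i_l}\in A_l$ for all $l$. Then
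\[
\E[v-\Psi(\theta)]_+\le\Lambda\sum_{l=1}^s\frac{\E\,p_{i_l}(\theta)}{\big(\sup_{A_l}f_{i_l}\big)\,\alpha_{l+1}\cdots\alpha_s}.
\]
\end{lemma}

The order of the arms is free. If the least observed arm comes first, each term involves only arms observed at least as often as the arm it is charged to. Each term then shrinks as that arm is played, which gives the following bound.

\begin{proposition}\label{prop:pess}
Suppose a procedure draws $\tmu(t)$ from the Beta posteriors and then observes arm $k$ with probability $p_{t,k}(\tmu(t))$. It may observe several arms at once. Let $\Psi_t$ be $\Lambda$-controlled by $p_t$, and suppose that for a fixed set $I$ of $s$ arms,
\[
\Psi_t(\theta)\ge v_t-\Lambda\max_{i\in I}|\theta_i-\mu_i|\quad\text{for all }\theta .
\]
Here $p_t$, $\Psi_t$ and $v_t$ may depend on the history. Then $D_T=\sum_{t\le T}\E_t[v_t-\Psi_t(\tmu(t))]_+$ satisfies
\[
\E D_T\le C_s\Lambda\cdot
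\begin{cases}\sqrt T,&s=1,\\ \sqrt T\log^{3/4}(eT),&s=2,\\ T^{1-1/s},&s\ge3.\end{cases}
\]
Moreover, $\PP(D_T>\delta T)=O(T^{-2/3})$ for fixed $\delta>0$, $s$ and $\Lambda$.
\end{proposition}

\subsection{Finite-Time Bounds}
\begin{theorem}\label{th:rate}
Consider rate selection with target $\tau\in(0,1)$, and let $\gamma>0$. For every $\mu$ with $\max_k\mu_k\ge\tau+\gamma$, Con-TS satisfies
\[
\V^+(T)\le C\gamma^{-2}\sqrt{KT\log(2K)},\qquad \R^+(T)\le C\tau^{-1}\gamma^{-4}\sqrt{KT\log(2K)} .
\]
\end{theorem}

\emph{Sketch of the proof:} Monotonicity allows one-sided intervals in Lemma~\ref{lem:key}, which removes the logarithm for $s=2$. Samples with a small feasibility margin need separate care. A change of measure compares them with infeasible samples, which are rare because they trigger uniform exploration. See Sec.~\ref{app:rate}.

With equal rates and a slack constraint, the problem contains the ordinary Bernoulli bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $2\le K\le T$~\cite{auer}. The regret bound is therefore optimal in $K$ and $T$ up to $\sqrt{\log K}$.

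\begin{theorem}\label{th:upper}
Consider a $\gamma$-safe problem that has $m\ge2$ constraints or is monotone. For every $\mu$, Con-TS satisfies
\[
\V^+(T)\le CB,\qquad \R^+(T)\le CB+C_m\gamma^{-1}T^{m/(m+1)} .
\]
For a non-monotone $\gamma$-safe problem with $m=1$, the same holds with the last term multiplied by $\log^{3/4}(eT)$. For each fixed $\gamma$-safe problem and each fixed $\mu$, $\R^+(T)=O(\sqrt T)$, with a constant that depends on the instance.
\end{theorem}

\emph{Sketch of the proof:} Some optimal mixture uses at most $m+1$ arms, and Proposition~\ref{prop:pess} applies to them. On a fixed instance, its tail bound shows that the arms of some optimal mixture are each played a constant fraction of the time. See Sec.~\ref{app:upper}.

\begin{corollary}\label{cor:hard}
In a budget problem with an idle arm and $\tau_j=1-\gamma$, suppose play stops once the total consumption of some resource exceeds $\gamma T$. The expected reward of Con-TS is at least
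$T\Phi(\mu)-\R^+(T)-C\gamma^{-1}\big(B+\sqrt{T\log(2m)}\big)$,
with $\R^+(T)$ as in Theorem~\ref{th:upper}.
\end{corollary}

\begin{theorem}\label{th:lower}
For every $m\ge1$ and $T\ge1$ there is a monotone $\frac12$-safe budget problem with $m+3$ arms, and a vector $\mu$, on which Con-TS has
\[
\R(T)\ge \frac{T^{m/(m+1)}}{96m^2}.
\]
With hard budgets, its regret against the optimal policy is at least this quantity minus $m$.
\end{theorem}

\begin{theorem}\label{th:anyprior}
Let $m=2s$. Replace step 1 of Con-TS by any rule that generates $\tmu(t)\in[0,1]^K$ from $T$, the history and independent randomness, without reading the functions $g_{jk}$. For every $T$ there is a $\frac12$-safe problem with $s+2$ arms, and a vector $\mu\in[\frac14,\frac34]^K$, on which
\[
\R(T)\ge\frac{T^{1-2/m}}{32m^2}.
\]
\end{theorem}

\emph{Sketch of the proofs:} A baseline arm meets every constraint with equality and is $\eps$-suboptimal. The sampled LP leaves it only when several coordinates fall in windows of width $O(\eps)$ at once. See Sec.~\ref{sec:hard} and Sec.~\ref{app:lower}.

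\begin{theorem}\label{th:priced}
For every $m$ and every problem with $\Gamma(\mu)\ge\gamma$, Priced-TS satisfies
\[
\V(T)\le C\big(B+\sqrt{T\log(2m)}\big),\qquad \R(T)\le C\gamma^{-1}\big(B+\sqrt{T\log(2m)}\big).
\]
\end{theorem}

\emph{Sketch of the proof:} The prices are fixed before the sample is drawn, so each optimal arm can be treated alone and Proposition~\ref{prop:pess} applies with $s=1$. See Sec.~\ref{app:priced}. This theorem concerns the cumulative metrics of~\cite{saxena}, the same ones as the lower bounds.

\section{Hard Instances}\label{sec:hard}
Both instances depend on $T$ through a gap $\eps$. Both contain an idle arm and a baseline arm whose performance does not depend on the acknowledgement.

\textbf{Budgets.} Table~\ref{tab:hard} gives the instance for Theorem~\ref{th:lower}. Each budget is $\frac12$ per interval and every $\mu_k$ equals one. The uniform mixture of arms $1,\dots,m+1$ uses each budget exactly and earns $\frac12+\eps$.

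\begin{table}[h]
\centering
\caption{The instance for Theorem~\ref{th:lower}, as a function of the acknowledgement $x$.}\label{tab:hard}
\begin{tabular}{lll}
\toprule
Arm & Reward & Consumption of resource $j$\\
\midrule
idle & $0$ & $0$\\
baseline & $1/2$ & $1/2$\\
$i\in\{1,\dots,m\}$ & $(1/2+1/(4m)+\eps)x$ & $x$ if $j=i$, and $x/2$ otherwise\\
$m+1$ & $(1/4+\eps)x$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Quotas.} For Theorem~\ref{th:anyprior}, fix $u\in[\frac14,\frac34]^s$ and write $u_{i,1}=u_i$ and $u_{i,0}=1-u_i$. There is one constraint, with target $\frac12$, for each $(i,b)\in\{1,\dots,s\}\times\{0,1\}$. Arm $k\le s$ has $\mu_k=u_k$, reward $1$, and
\[
g_{(i,b),k}(x)=\tfrac12+\tfrac12\big(\mathbf 1\{k=i,\,x=b\}-u_{i,b}/s\big).
\]
The baseline has reward $1-\eps$ and all constrained quantities equal to $\frac12$. The idle arm has reward $0$ and all constrained quantities equal to $1$. Both have success probability $\frac12$. The uniform mixture of arms $1,\dots,s$ is feasible, so $\Phi(\mu)=1$.

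\section{Conclusions and Future Work}
For its original single constraint, Con-TS is nearly minimax optimal with no assumption that the channel is drawn from the prior. With $m$ constraints its worst-case exponent is $m/(m+1)$, a loss that neither Bayesian nor fixed-instance rates reveal. Pricing the constraints removes the loss without changing the posterior.

We have not optimized the dependence on $\gamma$, $\tau$ or $m$, and a logarithmic gap remains for non-monotone problems with one constraint. The upper bounds use independent posteriors, so they do not cover priors that order the success probabilities. We have also not analyzed the variant in~\cite{ferreira} that re-solves with the remaining budget.

\begin{thebibliography}{99}\small
\bibitem{saxena} V. Saxena, J. E. Gonzalez, I. Stoica, H. Tullberg, J. Jald\'en. Constrained Thompson sampling for wireless link optimization. arXiv:1902.11102, 2019.
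\bibitem{ferreira} K. J. Ferreira, D. Simchi-Levi, H. Wang. Online network revenue management using Thompson sampling. \emph{Operations Research}, 2018.
\bibitem{thompson} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
\bibitem{kaufmann} E. Kaufmann, N. Korda, R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. \emph{ALT}, 2012.
\bibitem{agrawalgoyal} S. Agrawal, N. Goyal. Near-optimal regret bounds for Thompson sampling. \emph{J. ACM}, 2017.
\bibitem{jin} T. Jin, P. Xu, X. Xiao, A. Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. \emph{NeurIPS}, 2022.
\bibitem{russo} D. Russo, B. Van Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.}, 2014.
\bibitem{flajolet} A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.
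\bibitem{husar} K. Husar, A. Volfovsky. DARTS: targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608, 2026.
\bibitem{badanidiyuru} A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.
\bibitem{agrawaldevanur} S. Agrawal, N. R. Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem{li} X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. \emph{ICML}, 2021.
\bibitem{moradipari} A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{zhou} X. Zhou, B. Ji. On kernelized multi-armed bandits with constraints. \emph{NeurIPS}, 2022.
\bibitem{gangrade} A. Gangrade, V. Saligrama. Constrained linear Thompson sampling. arXiv preprint, 2025.
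\bibitem{wang} S. Wang, W. Chen. Thompson sampling for combinatorial semi-bandits. \emph{ICML}, 2018.
\bibitem{zhang} R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. \emph{NeurIPS}, 2021.
\bibitem{abeille17} M. Abeille, A. Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
\bibitem{abeille18} M. Abeille, A. Lazaric. Improved regret bounds for Thompson sampling in linear quadratic control problems. \emph{ICML}, 2018.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{marchal} O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 2017.
\bibitem{bagnoli} M. Bagnoli, T. Bergstrom. Log-concave probability and its applications. \emph{Economic Theory}, 2005.
\bibitem{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 1970.
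\bibitem{cbl} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\end{thebibliography}

\section{Appendices}\label{sec:app}
Generate in advance an infinite \emph{tape} of acknowledgements for each arm, independently across arms. For one arm with mean $\mu$, let $S_n$ count the successes among its first $n$ entries. Let $\Pi_n$ be the corresponding posterior, with density $f_n$ and mean $\bar\mu_n=(S_n+1)/(n+2)$. Note that $|\bar\mu_n-S_n/n|\le1/(n+2)$. We use three standard facts.
\begin{itemize}
\item[(F1)] The density $f_n$ is log-concave, with variance at most $1/(4(n+3))$, and $\Pi_n(|\theta-\bar\mu_n|>w)\le2e^{-2(n+1)w^2}$~\cite{marchal}.
\item[(F2)] For a log-concave density $f$ with distribution function $F$, the ratio $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing~\cite{bagnoli}.
\item[(F3)] Hoeffding's maximal inequality: $\PP(\exists\, l\ge n:|S_l/l-\mu|>w)\le2e^{-2nw^2}$.
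\end{itemize}

\subsection{Proofs of Lemmas~\ref{lem:sens} and~\ref{lem:est}}
\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Suppose a mixture $y$ violates each constraint at $\theta'$ by at most $\delta$. Combine it with a mixture of margin $h$, giving the latter weight $\delta/(\delta+h)$. The result is feasible at $\theta'$, so
\begin{equation}\label{eq:mix}
\Phi(\theta')\ge g_0(y,\theta')-\delta/h .
\end{equation}
For $y$ optimal at $\theta$, this applies with $\delta=\sum_ky_k|\theta_k-\theta_k'|$, and $g_0(y,\theta')\ge\Phi(\theta)-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Assume $K\le T$, as otherwise the claim is trivial. For $N=n+1\le T$ put $w_N=\sqrt{\log(eKT/N)/N}$, which is decreasing in $N$ and at least $1/N$. Any variable $X$ with $\PP(X>w)\le2e^{-2Nw^2}$ for all $w\ge0$ satisfies
\[
\E[X-w_N]_+\le2N^{-1/2}e^{-2Nw_N^2}\le2/\sqrt{KT}.
\]
This applies conditionally to $X_{k,t}=|\tmu_k(t)-\bar\mu_{k,n_k(t)}|$ by (F1), and to $X'_{k,n}=|S_{k,n}-n\mu_k|/(n+2)$ by Hoeffding's inequality. Also $|\tmu_k(t)-\mu_k|\le X_{k,t}+X'_{k,n}+1/N$ when $n_k(t)=n$. Each pair $(k,n)$ is played at most once. Summing the excesses over the $KT$ pairs $(k,t)$ and the $KT$ pairs $(k,n)$ gives
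\[
\E\sum_te_t=\E\sum_t|\tmu_{k(t)}(t)-\mu_{k(t)}|\le4\sqrt{KT}+3K\sum_{N\le\lceil T/K\rceil}w_N\le CB .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Consider one log-concave density $f$ with distribution function $F$. Let $F^A$ be its distribution function conditioned on an interval $A=[a,b]$ within its support. We claim that
\begin{equation}\label{eq:cdf}
|F(u)-F^A(u)|\le f(u)/\sup\nolimits_Af .
\end{equation}
Fix $z\in(a,b)$. For $u\le a$, (F2) gives $F(u)\le f(u)F(z)/f(z)\le f(u)/f(z)$. The case $u\ge b$ is symmetric. For $a<u<b$,
\[
F(u)-F^A(u)=F(a)\big(1-F^A(u)\big)-\big(1-F(b)\big)F^A(u).
\]
If $F(a)>0$, then (F2) for the conditioned density gives $1-F^A(u)\le f(u)/f(a)$. The first product is thus at most $f(u)F(a)/f(a)\le f(u)/f(z)$. By symmetry so is the second. Both are nonnegative, and taking the supremum over $z$ proves~\eqref{eq:cdf}.

Write $\theta_k=F_k^{-1}(U_k)$ with independent uniform $U_k$. Let $\theta^{(l)}$ be obtained from $\theta$ by replacing coordinate $i_q$ with $(F_{i_q}^{A_q})^{-1}(U_{i_q})$ for all $q\ge l$. Then $\Psi(\theta^{(1)})\ge v$ and $\theta^{(s+1)}=\theta$, so
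\[
[v-\Psi(\theta)]_+\le\sum_{l=1}^s|\Psi(\theta^{(l)})-\Psi(\theta^{(l+1)})|.
\]
The two vectors in term $l$ differ only in coordinate $i=i_l$. Condition on the other coordinates, and regard $\Psi$ and $p_i$ as functions of that coordinate. Then $\Psi$ is Lipschitz, and $\Psi(u)-\Psi(u\pm h)\le\Lambda p_i(u)h$ gives $|\Psi'(u)|\le\Lambda p_i(u)$ almost everywhere. A point $u$ lies between the two values of coordinate $i$ with probability $|F_i(u)-F_i^{A_l}(u)|$. Integrating over $u$ and using~\eqref{eq:cdf},
\[
\E|\Psi(\theta^{(l)})-\Psi(\theta^{(l+1)})|\le\Lambda\,\E\,p_i(\theta^{(l+1)})/\sup\nolimits_{A_l}f_i .
\]
Finally, $\theta^{(l+1)}$ has the law of $\theta$ conditioned on an event of probability $\alpha_{l+1}\cdots\alpha_s$. Hence $\E\,p_i(\theta^{(l+1)})\le\E\,p_i(\theta)/(\alpha_{l+1}\cdots\alpha_s)$.
\end{proof}

\subsection{Posterior Mass Near the True Parameter}
Fix one arm and $\eps\in(0,1]$. Define $a(n)=\Pi_n([\mu-\eps,\mu+\eps])$, $a^+(n)=\Pi_n([\mu-\eps,1])$, and
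\[
Y(n)=\sup_{l\ge n}\frac{\mathbf 1\{a(l)<1/2\}}{a(l)},\qquad Z(n)=\sup_{l\ge n}\frac1{a^+(l)} .
\]
Thus $1/a^+(l)\le1/a(l)\le2+Y(n)$ for $l\ge n$. These variables have heavy tails, so we work with the fractional moment $\mom X=\E X^{2/3}$. For nonnegative variables it is subadditive, and it is multiplicative over independent factors.

By (F2), the hazard rate to the right of a point $z$ and the reverse hazard rate to its left are both at least $f_n(z)$. So the mass outside $[z-\delta,z+\delta]$ is at most $e^{-\delta f_n(z)}$, and
\begin{equation}\label{eq:odds}
\frac1{\Pi_n([z-\delta,z+\delta])}-1\le\frac1{\delta f_n(z)} .
\end{equation}
Let $L_n(u)$ be the likelihood ratio of $u$ against $\mu$ on the first $n$ entries. Then
\[
M_n:=\frac1{f_n(\mu)}=\int_0^1L_n(u)\,du
\]
is a nonnegative supermartingale with $M_0=1$, the classical mixture likelihood ratio~\cite{robbins}. Put $M_n^*=\sup_{l\ge n}M_l$.

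\begin{lemma}\label{lem:mass}
With $N=n+1$, $\omega=N\eps^2$ and $\log_+=\max(\log,0)$, uniformly in $\mu\in[0,1]$,
\[
\mom{Y(n)}\le C\omega^{-1/3}e^{-c\omega},\qquad
\mom{Z(n)}\le C\big(1+\log_+(1/\omega)+(N\eps)^{-2/3}\big).
\]
\end{lemma}

\begin{proof}
Let $v=\mu(1-\mu)$, $\Delta_l=S_l-l\mu$ and $\sigma_n=1+\sqrt{nv}$. Bennett's bound $\E e^{\pm\lambda\Delta_n}\le\exp(nv(e^\lambda-1-\lambda))$ and Doob's inequality show that, for each fixed $q>0$,
\begin{equation}\label{eq:bennett}
\E\exp\big(q\max_{l\le n}|\Delta_l|/\sigma_n\big)\ \text{ is bounded uniformly in $n$ and $\mu$.}
\end{equation}
With $P_h=\PP(S_n=h)$ we have $f_n(\mu)=NP_{S_n}$. H\"older's inequality gives
\[
N^{5/6}\,\E M_n^{5/6}=\sum_hP_h^{1/6}\le\big(\E e^{|\Delta_n|/\sigma_n}\big)^{1/6}\Big(\sum_he^{-|h-n\mu|/(5\sigma_n)}\Big)^{5/6}\le C\sigma_n^{5/6}.
\]
Given the first $n$ entries, Ville's inequality bounds the probability of $M_n^*>yM_n$ by $1/y$. Therefore
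\begin{equation}\label{eq:Mstar}
\E(M_n^*)^{5/6}\le6\,\E M_n^{5/6}\le C(\sigma_n/N)^{5/6}\le CN^{-5/12}.
\end{equation}

\emph{The bound on $Y$.} By~\eqref{eq:odds}, $Y(n)\le2M_n^*/\eps$. Suppose $\omega\ge32$ and $|S_l/l-\mu|\le\eps/4$ for all $l\ge n$. Then $|\bar\mu_l-\mu|\le\eps/2$, and Chebyshev's inequality gives $a(l)\ge1/2$ for all such $l$. By (F3), $\PP(Y(n)>0)\le Ce^{-c\omega}$, and this is trivial for $\omega<32$. Now use~\eqref{eq:Mstar} and
\[
\mom{Y(n)}\le\big(\E(2M_n^*/\eps)^{5/6}\big)^{4/5}\,\PP(Y(n)>0)^{1/5}.
\]

\emph{The bound on $Z$.} Split $\{l\ge n\}$ into blocks $[n',2n']$ with $n'+1=N,2N,4N,\dots$. The blocks with $(n'+1)\eps^2\ge1$ together contribute at most $C$, by the bound on $Y$ at the first of them. At most $C(1+\log_+(1/\omega))$ blocks remain.

If $n'v<1$, then $\sigma_{n'}\le2$. By~\eqref{eq:odds} and~\eqref{eq:Mstar}, the block contributes at most $\mom{1+M^*_{n'}/\eps}\le1+C((n'+1)\eps)^{-2/3}$. The second terms sum to at most $C(N\eps)^{-2/3}$.

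If $n'v\ge1$, put $\delta=\frac12\sqrt{v/n'}\le v/2$. For $l$ in the block and $0\le w\le\delta$, the inequality $\log(1+z)\ge z-z^2$ on $|z|\le\frac12$ gives
\[
\log L_l(\mu+w)\ge\frac{w\Delta_l}v-w^2\Big(\frac lv+\frac{|\Delta_l|}{v^2}\Big)\ge-1-\frac{|\Delta_l|}{\sqrt{n'v}} .
\]
Since $a^+(l)\ge M_l^{-1}\int_0^\delta L_l(\mu+w)\,dw$, throughout the block
\[
1/a^+(l)\le\delta^{-1}M^*_{n'}\exp\big(1+\max_{l\le2n'}|\Delta_l|/\sqrt{n'v}\big).
\]
Here $\sigma_{2n'}\le3\sqrt{n'v}$ and $\sigma_{n'}/(n'\delta)\le4$. H\"older's inequality,~\eqref{eq:bennett} and~\eqref{eq:Mstar} show that the block contributes at most $C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pess}}
\begin{proof}
Let $\pi_i(t)$ be the conditional probability of observing arm $i$ in interval $t$. Conditioning also on the tapes does not change it. Each count $n$ is left at most once, so for any nonnegative function $G(n)$ of the tapes,
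\begin{equation}\label{eq:count}
\E\Big[\sum_{t\le T}\pi_i(t)G(n_i(t))\ \Big|\ \text{tapes}\Big]\le\sum_{n<T}G(n).
\end{equation}
If $G$ is nonincreasing in $n$, dyadic grouping and the conditional Jensen inequality give
\begin{equation}\label{eq:dyadic}
\mom{\sum_{t\le T}\pi_i(t)G(n_i(t))}\le\sum_{N=1,2,4,\dots}N^{2/3}\mom{G(N-1)}.
\end{equation}

Fix $\eps\in(0,1]$. In interval $t$, order $I$ by nondecreasing $n_i(t)$. Apply Lemma~\ref{lem:key} with the intervals $[\mu_i-\eps,\mu_i+\eps]$ and $v=v_t-\Lambda\eps$. The supremum of the density on the interval of arm $i$ is at least $a_i(n_i(t))/(2\eps)$. Every arm $j$ in the term charged to $i$ has $n_j(t)\ge n_i(t)$. Hence
\[
\E_t[v_t-\Psi_t(\tmu(t))]_+\le\Lambda\eps+2\Lambda\eps\sum_{i\in I}\pi_i(t)\prod_{j\in I}\big(2+Y_j(n_i(t))\big).
\]
Expanding the product and summing over $t$,
\[
D_T\le C_s\Lambda\eps\,(T+X_\eps),\qquad X_\eps=\sum_{i\in I}\ \sum_{\emptyset\ne J\subseteq I}\ \sum_{t\le T}\pi_i(t)\prod_{j\in J}Y_j(n_i(t)).
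\]
Use~\eqref{eq:dyadic}, independence of the tapes and Lemma~\ref{lem:mass}. With $\omega=N\eps^2$, a pair $(i,J)$ with $|J|=q$ contributes to $\mom{X_\eps}$ at most
\begin{equation}\label{eq:qsum}
C_s\eps^{-4/3}\sum_{N=1,2,4,\dots}\omega^{(2-q)/3}e^{-c\omega}\le C_s\,h_q(\eps),
\end{equation}
where $h_1=\eps^{-4/3}$, $h_2=\eps^{-4/3}\log(e/\eps)$, and $h_q=\eps^{-2q/3}$ for $q\ge3$. Markov's inequality yields
\[
\PP(D_T>2C_s\Lambda\eps T)\le\PP(X_\eps>T)\le C_sT^{-2/3}h_s(\eps).
\]
Fixing $\eps$ proves the last assertion. The variable $D_T$ does not depend on $\eps$ and is at most $\Lambda T$, so we may integrate this tail bound:
\[
\E D_T\le C_s\Lambda T\int_0^1\min\{1,T^{-2/3}h_s(\eps)\}\,d\eps .
\]
Split the integral at $\eps_0=T^{-1/2}$ for $s=1$, at $\eps_0=T^{-1/2}\log^{3/4}(eT)$ for $s=2$, and at $\eps_0=T^{-1/s}$ for $s\ge3$. In each case it is at most $C\eps_0$.
\end{proof}

\subsection{Proof of the Rate Selection Bound}\label{app:rate}
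\begin{proof}[Proof of Theorem~\ref{th:rate}]
Assume $K\le T$, as otherwise the claim is trivial. Here $\Gamma(\theta)=\max_k\theta_k-\tau$. Let $o$ be an arm with $\mu_o\ge\tau+\gamma$, and let $H=[\mu_o-\gamma/2,1]$. Let $b(n)$ be the posterior mass of $H$ after $n$ observations of arm $o$, and put $\beta=\sup_n1/b(n)$.

\emph{Step 1: the reliable arm.} We show that
\begin{equation}\label{eq:safeodds}
\sum_{n\ge0}\E\big[1/b(n)-1\big]\le C\gamma^{-3},\qquad\text{and hence}\qquad\E\beta\le C\gamma^{-3}.
\end{equation}
Let $\delta=\gamma/4$ and $z=\mu_o-\delta$. By~\eqref{eq:odds} at $\mu_o$, each term is at most $\E M_n/\delta\le1/\delta$. This handles $n<4/\delta^2$. For larger $n$ with $S_n>nz$, (F1) gives $1-b(n)\le2e^{-n\delta^2/2}\le\frac12$, so $1/b(n)-1\le4e^{-n\delta^2/2}$. On the complementary event,~\eqref{eq:odds} at $z$ gives
\[
\E\big[(1/b(n)-1)\mathbf 1\{S_n\le nz\}\big]\le\frac1{\delta(n+1)}\sum_{h\le nz}\Big(\frac{\mu_o}z\Big)^h\Big(\frac{1-\mu_o}{1-z}\Big)^{n-h}\le\frac{e^{-2n\delta^2}}\delta .
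\]
The last step bounds each summand by its value at $h=nz$ and applies Pinsker's inequality. Summing over $n$ proves~\eqref{eq:safeodds}.

\emph{Step 2: infeasible samples.} Let $Q$ be the expected number of intervals with $\Gamma(\tmu(t))<0$. Each such interval plays arm $o$ with probability $1/K$. So, given the tapes, at most $K$ of them are expected at each value of $n_o(t)$.

Call a count $n$ bad if $n<\bar n:=\lceil4\gamma^{-2}\log(eT/K)\rceil$ or $S_{o,n}/n<\mu_o-\gamma/4$. The expected number of bad counts is at most $\bar n+C\gamma^{-2}$. At any other count, (F1) gives $\PP_t(\tmu_o(t)<\tau)\le2e^{-\bar n\gamma^2/2}\le2K/T$. Therefore
\[
Q\le C\gamma^{-2}K\log(eT/K)\le C\gamma^{-2}\sqrt{KT}.
\]
Since $\V^+(T)\le Q+\E\sum_te_t$, Lemma~\ref{lem:est} proves the violation bound.

\emph{Step 3: barely feasible samples.} Put $\eta=\tau(1-\tau)/\sqrt{2T}$. A posterior sample is the $(S+1)$-th smallest of $n+1$ independent uniforms. Hence $\PP_t(\max_k\tmu_k(t)<u)$ is the probability of an event concerning $t-1+K\le2T$ independent $\mathrm{Bern}(u)$ variables, and the event itself does not depend on $u$.

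For one such variable, the likelihood ratio of $\tau+\eta$ against $\tau$ is $1+\zeta$, where $\zeta$ has mean zero under $\tau$ and $|\zeta|\le(2T)^{-1/2}$. Its fourth moment is at most $1+11/(2T)$. By H\"older's inequality,
\[
\PP_t(\Gamma(\tmu(t))<\eta)\le e^{11/4}\,\PP_t(\Gamma(\tmu(t))<0)^{3/4}.
\]
By Jensen's inequality and the first bound on $Q$,
\begin{equation}\label{eq:barely}
\sum_{t\le T}\PP(\Gamma(\tmu(t))<\eta)\le CT^{1/4}Q^{3/4}\le C\gamma^{-3/2}\sqrt{KT}.
\end{equation}

\emph{Step 4: conditioning on $H$.} Let $\theta'(t)$ equal $\tmu(t)$, except that if $\tmu_o(t)\notin H$, coordinate $o$ is redrawn from its posterior conditioned on $H$. Then $\theta'(t)$ has the posterior law conditioned on $\theta_o\in H$, whether or not a redraw occurred. Write $b=b(n_o(t))$ and $\pi_i(t)=\E_tp_i(\tmu(t))$, so that $\E_tp_i(\theta'(t))\le\pi_i(t)/b$. Lemma~\ref{lem:sens} gives
\[
\E_t[\Phi(\theta'(t))-\Phi(\tmu(t))]_+\le\frac2\eta\cdot\frac{1-b}b\,\pi_o(t)+\PP_t(\Gamma(\tmu(t))<\eta).
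\]
By~\eqref{eq:count},~\eqref{eq:safeodds},~\eqref{eq:barely} and $1-\tau\ge\gamma$, the expected sum over $t$ is at most $C\tau^{-1}\gamma^{-4}\sqrt{KT}$. In view of~\eqref{eq:decomp} and Lemma~\ref{lem:est}, it remains to bound the expectation of
\[
D'=\sum_{t\le T}\E_t[\Phi(\mu)-\Phi(\theta'(t))]_+ .
\]

\emph{Step 5: the optimal arms.} On $\{\theta_o\in H\}$, $\Phi$ is $\Lambda$-controlled by $p$ with $\Lambda=1+2/\gamma$. Let $I$ be the support of an optimal mixture at $\mu$ with at most two arms. Fix $\eps\le\gamma/2$ and put $A_i=[\mu_i-\eps,1]$, so that $A_o\subseteq H$. By Lemma~\ref{lem:sens} and monotonicity, $\Phi(\theta)\ge\Phi(\mu)-\Lambda\eps$ if $\theta_o\in H$ and $\theta_i\in A_i$ for all $i\in I$.

In interval $t$, write $I=\{i,j\}$ with $n_i\le n_j$. (If $|I|=1$, drop the term charged to $i$ below.) Let $\rho_k$ be the reciprocal of the supremum over $A_k$ of the unconditioned posterior density of arm $k$. Lemma~\ref{lem:key}, applied to the law of $\theta'(t)$, gives
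\[
\E_t[\Phi(\mu)-\Phi(\theta'(t))]_+\le\Lambda\eps+\Lambda\,\beta_I\,\pi_i(t)\frac{\rho_i}{a_j^+(n_j)}+\Lambda\,\beta_{\{j\}}\,\pi_j(t)\rho_j,
\]
where $\beta_J=1$ if $o\in J$ and $\beta_J=\beta$ otherwise. Indeed, the conditioning multiplies each numerator in Lemma~\ref{lem:key} by at most $1/b$. If arm $o$ appears in the denominator, the denominator is multiplied by $1/b$ too, and the factors cancel. In both cases $\beta_J$ is independent of the tapes of the arms in $J$.

We always have $\rho_k\le2\eps/a_k(n_k)$. If $a_k(n_k)\ge\frac12$, then by Chebyshev's inequality a subset of $A_k$ of length at most $2/\sqrt{n_k+3}$ has mass at least $\frac14$. Therefore
\[
\rho_k\le\min\{4\eps,\,8/\sqrt{n_k+1}\}+2\eps Y_k(n_k).
\]
Since $1/a_j^+(n_j)$ is at most both $2+Y_j(n_i)$ and $Z_j(n_i)$,
\[
\frac{\rho_i}{a_j^+(n_j)}\le\frac{16}{\sqrt{n_i+1}}+4\eps Y_j(n_i)+2\eps Y_i(n_i)Z_j(n_i).
\]
It follows that $D'\le D''+4\Lambda\eps(T+X_\eps)$, where
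\begin{align*}
D''&=16\Lambda\beta\sum_{i\in I}\sum_{t\le T}\frac{\pi_i(t)}{\sqrt{n_i(t)+1}},\\
X_\eps&=\sum_{i\in I}\sum_{t\le T}\pi_i(t)\Big(\beta_{\{i\}}Y_i+\beta_I\sum_{j\in I\setminus\{i\}}(Y_j+Y_iZ_j)\Big)(n_i(t)).
\end{align*}
By~\eqref{eq:count}, $\E D''\le C\Lambda\sqrt T\,\E\beta$. For $X_\eps$ use~\eqref{eq:dyadic}, independence and $\mom{\beta_J}\le(\E\beta)^{2/3}$. Terms with a single $Y$ are covered by~\eqref{eq:qsum} with $q=1$. For $Y_iZ_j$, Lemma~\ref{lem:mass} gives
\[
\sum_{N=1,2,4,\dots}N^{2/3}\omega^{-1/3}e^{-c\omega}\big(1+\log_+(1/\omega)+(N\eps)^{-2/3}\big)\le C\eps^{-4/3}.
\]
Hence, for all $\eps\le\gamma/2$,
\[
\PP(D'-D''>8\Lambda\eps T)\le C\big(\E\beta/(T\eps^2)\big)^{2/3}.
\]
Neither $D'$ nor $D''$ depends on $\eps$. Also $D'\le T\le8\Lambda(\gamma/2)T$, so this covers the whole tail. Integrating gives $\E[D'-D'']_+\le C\Lambda\sqrt{T\,\E\beta}$. Thus
\begin{equation}\label{eq:Dprime}
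\E D'\le C\Lambda\sqrt T\,\E\beta,
\end{equation}
which is at most $C\gamma^{-4}\sqrt T$ by~\eqref{eq:safeodds}.
\end{proof}

\subsection{Proof of the Bounds for Several Constraints}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
Every sampled LP is feasible, so Lemma~\ref{lem:est} bounds $\V^+(T)$. By Lemma~\ref{lem:sens}, $\Phi$ is $\Lambda$-controlled by $p$ with $\Lambda=1+1/\gamma$. A basic optimal solution at $\mu$ has support $I$ of size at most $m+1$. Lemma~\ref{lem:sens} for that solution gives $\Phi(\theta)\ge\Phi(\mu)-\Lambda\max_{i\in I}|\theta_i-\mu_i|$.

Proposition~\ref{prop:pess} and~\eqref{eq:decomp} now prove the uniform bounds, except for a monotone problem with $m=1$. For that case, use Step~5 of Sec.~\ref{app:rate} with no conditioning, so that $\theta'(t)=\tmu(t)$, $\beta=1$ and $\eps\in(0,1]$. Then~\eqref{eq:Dprime} gives $C\Lambda\sqrt T$.

Now fix the problem and $\mu$, and let constants depend on them. The function
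\[
\psi(y)=[\Phi(\mu)-g_0(y,\mu)]_++\max_{j\ge1}[\tau_j-g_j(y,\mu)]_+
\]
is convex and $2$-Lipschitz in $\ell_1$, and vanishes exactly on the polytope of optimal mixtures. Let $\chi$ be the least positive coordinate of any vertex of this polytope. Each of its points is a convex combination of at most $K$ vertices, so it is at least $\chi/K$ on the support of some vertex. By compactness, there is $\delta>0$ such that every $y$ with $\psi(y)\le2\delta$ is at least $\chi/(2K)$ on the support of some vertex.

Let $q_t$ be the empirical distribution of $k(1),\dots,k(t)$. By~\eqref{eq:decomp},
\[
t\,\psi(q_t)\le\sum_{u\le t}[\Phi(\mu)-\Phi(\tmu(u))]_++2\sum_{u\le t}e_u+2\Big\|tq_t-\sum_{u\le t}p(u)\Big\|_1 .
\]
The first sum is $D_t$ plus a martingale with bounded increments, and the last vector is also such a martingale. With Lemma~\ref{lem:est}, the right side is therefore $D_t$ plus a term of expected absolute value $O(\sqrt t)$. Markov's inequality and Proposition~\ref{prop:pess} give $\PP(\psi(q_t)>2\delta)=O(t^{-1/2})$. Outside this event, Lemma~\ref{lem:sens} for the vertex above gives
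\[
\Phi(\mu)-\Phi(\tmu(t+1))\le\Lambda\sum_k|\tmu_k(t+1)-\mu_k|\,\mathbf 1\{n_k(t+1)\ge\chi t/(2K)\}.
\]
By (F1) and (F3), the right side has expectation $O(t^{-1/2})$. Summing over $t$ and using~\eqref{eq:decomp} gives $\R^+(T)=O(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Run Con-TS without stopping. Each resource's consumption through interval $t$ is at most $\gamma t+U$. Here $U$ is $\sum_{u\le T}e_u$ plus the largest absolute value attained by the $m$ martingales of realized minus expected consumption. By Lemma~\ref{lem:est} and the maximal Azuma inequality, $\E U\le C(B+\sqrt{T\log(2m)})$. No budget is exceeded while $t\le T-U/\gamma$, so stopping forfeits at most $U/\gamma+1$ reward.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use Table~\ref{tab:hard} with $\eps=(2T)^{-1/(m+1)}/(24m^2)$. Take numbers $\delta_1,\dots,\delta_{m+1}\ge-2m\eps$ that sum to zero. Give resource $j$ the price $\lambda_j=1/(2m)+2\delta_j>0$, and define an arm's score as its mean reward minus its priced mean consumption. Put $\nu=\frac14+\delta_{m+1}\ge\frac18$. Under parameter $\theta$, the scores are
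\[
0\ \text{ (idle)},\qquad \nu\ \text{ (baseline)},\qquad \theta_i(\nu+\eps-\delta_i)\ \text{ (arm $i\le m+1$)}.
\]
The reward of a feasible mixture is at most its average score plus $\frac12\sum_j\lambda_j=\frac12-\nu$. Taking all $\delta_i=0$ shows that $\Phi(\mu)=\frac12+\eps$.

Suppose $\theta_l<1-24m\eps$ for some $l\le m+1$. Take $\delta_l=-2m\eps$ and $\delta_i=2\eps$ for $i\ne l$. Arms $i\ne l$ score at most $\nu-\eps$. Arm $l$ scores less than $\nu-24m\eps\nu+(2m+1)\eps\le\nu$. So every feasible mixture other than the pure baseline earns less than $\frac12$, and the baseline is the unique optimum.

While only the baseline has been played, the samples of arms $1,\dots,m+1$ are independent and uniform. They are all at least $1-24m\eps$ with probability $(24m\eps)^{m+1}\le1/(2T)$. Hence, with probability at least $\frac12$, every $p(t)$ is the pure baseline. This gives $\R(T)\ge\eps T/2\ge T^{m/(m+1)}/(96m^2)$.

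Under hard budgets, all outcomes are deterministic, so no run earns more than $T\Phi(\mu)$. Thus Con-TS earns at most $T\Phi(\mu)-\eps T/2$ in expectation. Playing complete cycles through arms $1,\dots,m+1$ earns at least $T\Phi(\mu)-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anyprior}]
Use the quota instance with $\eps=(2T)^{-1/s}/(32s^2)$. Let $y$ be optimal at $\theta$, with total weight $W$ on arms $1,\dots,s$ and weight $w$ on the idle arm. Comparison with the baseline gives $\eps W\ge(1-\eps)w$, so $w\le2\eps W$. If $W=0$, then $y$ is the pure baseline.

Suppose $W>0$. Write $\theta_{i,1}=\theta_i$, $\theta_{i,0}=1-\theta_i$ and $d_{i,b}=y_i\theta_{i,b}/W-u_{i,b}/s$. The constraints give $d_{i,b}\ge-w/W\ge-2\eps$. These $2s$ numbers sum to zero, so $\sum|d_{i,b}|\le8s\eps$. Therefore, for every $i\le s$,
\[
|\theta_i-u_i|=s\,|(1-\theta_i)d_{i,1}-\theta_id_{i,0}|\le8s^2\eps .
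\]

Now run the sampling rule on a history in which the baseline is always played. The law of its $T$ samples does not depend on $u$. For $u$ uniform on $[\frac14,\frac34]^s$, the probability that some sample is within $8s^2\eps$ of $u$ in all $s$ coordinates is at most $T(32s^2\eps)^s=\frac12$. Fix a $u$ for which this probability is at most $\frac12$. The actual run agrees with the baseline run until such a sample appears. Hence $\R(T)\ge\eps T/2\ge T^{1-1/s}/(128s^2)$.
\end{proof}

\subsection{Proof of the Bound for Priced-TS}\label{app:priced}
\begin{proof}[Proof of Theorem~\ref{th:priced}]
Let $\Psi_t(\theta)=\max_k\ell_{k,t}(\theta_k)$ and $\Lambda=1+2/\gamma$. Each score is $\Lambda$-Lipschitz, so $\Psi_t$ is $\Lambda$-controlled by the indicator of the chosen maximizer. For each arm $i$, we have $\Psi_t(\theta)\ge\ell_{i,t}(\mu_i)-\Lambda|\theta_i-\mu_i|$. Proposition~\ref{prop:pess} with $I=\{i\}$ gives
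\[
\E\sum_t[\ell_{i,t}(\mu_i)-\Psi_t(\tmu(t))]_+\le C\Lambda\sqrt T .
\]
An optimal mixture $y^*$ at $\mu$ satisfies $\Phi(\mu)\le\sum_iy_i^*\ell_{i,t}(\mu_i)$. Also $\Psi_t(\tmu(t))\le\ell_{k(t),t}(\mu_{k(t)})+\Lambda e_t$. Averaging over $y^*$ and using Lemma~\ref{lem:est},
\begin{equation}\label{eq:primal}
\E\sum_t[\Phi(\mu)-\ell_{k(t),t}(\mu_{k(t)})]_+\le C\Lambda B .
\end{equation}

Let $\bar z_{j,t}=g_{j,k(t)}(\mu_{k(t)})-\tau_j$, and put
\[
\mathrm{Reg}=\sum_t\big(\Phi(\mu)-g_0(p(t),\mu)\big),\qquad \mathrm{Vio}=\max_j\Big[-\sum_t\bar z_{j,t}\Big]_+ .
\]
The prices are exponential weights over $m+1$ experts with losses $0,z_{1,t},\dots,z_{m,t}$ in $[-1,1]$. With step size $\kappa$, their regret is at most $\sqrt{2T\log(m+1)}$ on every loss sequence~\cite[Theorem~2.2]{cbl}. That is,
\[
\sum_{t,j}\lambda_{j,t}z_{j,t}\le\frac2\gamma\Big(\sqrt{2T\log(m+1)}-\max_j\Big[-\sum_tz_{j,t}\Big]_+\Big).
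\]
The differences $z_{j,t}-\bar z_{j,t}$ are bounded martingale increments. By Azuma's inequality, replacing $z$ by $\bar z$ changes each side by at most $C\gamma^{-1}\sqrt{T\log(2m)}$ in expected absolute value. Without positive parts, the sum in~\eqref{eq:primal} equals $\mathrm{Reg}-\sum_{t,j}\lambda_{j,t}\bar z_{j,t}$. Hence there is a variable $U\ge0$ with
\[
\mathrm{Reg}+\frac2\gamma\,\mathrm{Vio}\le U,\qquad \E U\le C\gamma^{-1}\big(B+\sqrt{T\log(2m)}\big).
\]
Applying~\eqref{eq:mix} to the empirical mixture of the played arms gives $\mathrm{Reg}\ge-\mathrm{Vio}/\gamma$. Thus $\mathrm{Vio}\le\gamma U$ and $[\mathrm{Reg}]_+\le U$. Taking expectations completes the proof.
\end{proof}

\end{document}
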